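# Periods of cyclic timeline-based plans over dense temporal domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timeline-based planning describes a system by state variables whose behaviours are tied together by synchronization rules. Over dense time, plan existence is undecidable even if the rules only look into the future, but decidable if they are also simple. We ask for which periods a domain has a *cyclic* plan, that is, a finite plan that can be repeated forever. Throughout, rules constrain time differences and do not mention absolute times. We prove that the problem is PSPACE-complete for every fixed rational period and undecidable for every fixed irrational period, the latter already for simple future rules and one state variable. We then determine exactly which subsets of $]1,\infty[$ occur as the set of periods of a domain. We also show that the reals $\gamma\geq 1$ that occur as the infimum of the periods of a domain are exactly the right-computable ones, so the optimal cycle time can be uncomputable.

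## 1 Introduction

In *timeline-based planning* (TP), each component of a system is a *state variable*. Its behaviour is a *timeline*, a sequence of *tokens* each of which holds one value for some time. *Synchronization rules* relate the start and end times of tokens. A *trigger rule* asks for suitable witness tokens whenever a given value occurs, and a *trigger-less rule* asks for them once.

Over discrete time, plan existence is EXPSPACE-complete [7], and infinite plans have been studied as well [6]. Over dense time, the problem is undecidable [3]. It becomes decidable when trigger rules are *simple* and are read under the *future semantics* [2]. Bozzelli, Molinari, Montanari and Peron [1] proved that the future semantics alone does not suffice. Further semantic restrictions are studied in [4].

The reduction of [1] spends one time unit on each step of a counter machine, and uses density to fit a configuration of any size into that unit. Bounding the horizon defeats such reductions: over bounded time, even the monadic logic of order and metric is decidable [15]. However, a satellite or a production line typically repeats one finite plan indefinitely, so the bounded quantity is the *period*. The constraint "one time unit later" used in [1] then becomes a rotation of a circle, and a long computation can be wound around a short cycle.

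In this paper, we study the set $\mathrm{Per}(P)$ of periods of the cyclic plans of a domain $P$, a question that to our knowledge has not been considered. Since a cycle has no distinguished origin, we only consider rules that do not mention absolute times. We prove the following.

- For a fixed real $p>0$, deciding whether $p\in\mathrm{Per}(P)$ is undecidable if $p$ is irrational (Theorem 5) and PSPACE-complete if $p$ is rational (Theorem 9). It is EXPSPACE-complete if a rational $p$ is given in binary (Corollary 17).
- The existence of a cyclic plan is undecidable, even if the period is confined to any fixed interval of positive length (Theorem 5).
- A set $X\subseteq\,]1,\infty[$ has the form $\mathrm{Per}(P)$ iff it is closed under integer multiples, its rational elements form a context-sensitive language in unary, and its irrational elements lie in an effectively open subset of $X$ (Theorem 12).
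- A real $\gamma\ge1$ has the form $\inf\mathrm{Per}(P)$ iff it is right-computable (Corollary 16).

The upper bounds hold for simple and non-simple rules alike, under either semantics. All our constructions use simple future rules, so they lie in the fragment that is decidable for finite plans.

**Related work.** In classical cyclic scheduling [8] the tasks of a cycle are given, whereas here their number is unbounded. The closest results concern tilings. Jeandel and Vanier [10] characterize certain sets of periods of two-dimensional subshifts by nondeterministic linear space, and we borrow their device of running adjacent copies of a machine in lockstep. Right-computable reals appear as entropies of subshifts in [9]. Irrational *constants* make timed automata undecidable [13], but our constructions use only the constants 0 and 1. The idea that bounded recurrent behaviour excludes insertion errors goes back at least to [16]. Our algorithm reads all unit intervals in parallel, as in [15], and exploits closure of constraints under minimum and maximum [11]. Ordering the partial matches of a rule is also the key to the PSPACE bound for qualitative TP [5].

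## 2 Preliminaries

Let $\mathit{Intv}$ be the set of intervals of non-negative reals with endpoints in $\mathbb N\cup\{\infty\}$. Constants are written in binary.

A language is *context-sensitive* if it is accepted in nondeterministic linear space. A set of reals is *effectively open* if it is the union of a computable sequence of possibly empty open intervals with rational endpoints. A real is *right-computable* if it is the infimum of a computable sequence of rationals.

### 2.1 The TP problem

We follow [1, 2], omitting the time-point atoms, which refer to absolute time.

**Definition 1.** A *state variable* $x=(V_x,T_x,D_x)$ has a finite set of values $V_x$, a transition function $T_x:V_x\to2^{V_x}$, and a duration function $D_x:V_x\to \mathit{Intv}$. A *timeline* for $x$ is a non-empty sequence of *tokens* $(v_0,d_0)\cdots(v_n,d_n)$ with $d_i\in D_x(v_i)$ and $v_{i+1}\in T_x(v_i)$. Token $i$ has start time $\mathsf s=d_0+\dots+d_{i-1}$ and end time $\mathsf e=\mathsf s+d_i$. A *multi-timeline* assigns a timeline to each variable.

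**Definition 2.** An *atom* $o_1\le_I^{e_1,e_2}o_2$, with $I\in\mathit{Intv}$ and $e_1,e_2\in\{\mathsf s,\mathsf e\}$, states that $e_2(o_2)-e_1(o_1)\in I$. An *existential statement*
$$\exists o_1[x_1=v_1]\cdots\exists o_n[x_n=v_n].\,\mathcal C$$
asks for tokens of the indicated variables and values that satisfy the conjunction of atoms $\mathcal C$. A *trigger rule* $o_0[x_0=v_0]\to\mathcal E_1\vee\dots\vee\mathcal E_k$ requires that, for each token $o_0$ of $x_0$ with value $v_0$, some statement $\mathcal E_i$ hold. A *trigger-less rule* $\top\to\mathcal E_1\vee\dots\vee\mathcal E_k$ requires that some $\mathcal E_i$ hold. The only name that may occur free in a statement is the trigger $o_0$.

The *future semantics* adds the requirement that no quantified token start before the trigger. A trigger rule is *simple* if, in each of its statements, each quantified name occurs in at most one atom. A *domain* $P$ consists of finitely many state variables and rules.

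### 2.2 Cyclic plans

**Definition 3.** A multi-timeline is *cyclic with period* $p>0$ if each of its timelines $(v_0,d_0)\cdots(v_n,d_n)$ has total duration $p$ and satisfies $v_0\in T_x(v_n)$. Its *repetition* consists of its copies shifted by $kp$, for $k\in\mathbb Z$. It is a *cyclic plan* of $P$ if its repetition satisfies the rules of $P$ under the future semantics. We write $\mathrm{Per}(P)$ for the set of periods of the cyclic plans of $P$.

When all durations are positive, repeating the plan only for $k\geq0$ gives the same notion. We allow empty disjunctions in rules. They can be expressed by asking for an extra value that has no successor, and hence occurs in no cyclic timeline.

**Definition 4.** A domain is *basic* if:

- each duration interval is $]0,\infty[$ or $]1,\infty[$;
- each statement of a trigger-less rule has the form $\exists o[x=v].\top$;
- each statement of a trigger rule has the form $\exists o[x=v].\,o_0\le^{\mathsf s,\mathsf s}_{[c,c]}o$ with $c\in\{0,1\}$.

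The trigger rules of a basic domain are simple, and their standard and future semantics coincide. As in [1], one can split $[1,1]$ into $[0,1]$ and $[1,\infty[$. So our constructions also work with non-simple rules whose intervals are unbounded or left-closed at 0.

## 3 Undecidability for irrational periods

The goal of this section is the following theorem.

**Theorem 5.** *From a Minsky machine $\mathcal M$ one can construct a basic domain $P$ with one state variable such that $\mathrm{Per}(P)$ contains all positive irrationals if $\mathcal M$ halts, and is empty otherwise. Hence, for every set $S$ containing a positive irrational, it is undecidable whether such a domain has a cyclic plan with period in $S$.*

The second statement follows from the first by [14]. To prove the first, we encode tilings by cyclic plans, and computations by tilings. Both encodings are more general than needed here, because Section 5 reuses them.

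A *domino system* $\mathcal D=(C,C_0,\mathit{Next},\mathit{Jump})$ consists of a finite set $C$ of *tiles*, a set $C_0\subseteq C$ of *anchors*, and two binary relations on $C$. For $N,M\ge1$, an *$(N,M)$-ring* is a sequence $(c_i)_{i\in\mathbb Z}$ of tiles that contains an anchor and satisfies, for all $i$,
$$c_{i+N}=c_i,\qquad (c_i,c_{i+1})\in \mathit{Next},\qquad (c_i,c_{i+M})\in\mathit{Jump}.$$

**Proposition 6.** *From $\mathcal D$ one can construct in polynomial time two basic domains with one variable $x$, called exact and drifting, such that:*

1. *$p$ is a period of the exact domain iff $p=N/M$ for some $(N,M)$-ring;*
2. *$p$ is a period of the drifting domain iff, for some $(N,M)$-ring,*
$$\frac{M-1}{N}<\frac1p<\frac MN. \tag{1}$$

*Proof.* **Definition of $x$.** A tile $c$ is encoded by a *cell*. In the drifting domain, the cell consists of two tokens with values $\mathit{front}(c)$ and $\mathit{rear}(c)$, and $\mathit{rear}(c)$ is the only successor of $\mathit{front}(c)$. In the exact domain, it is a single token with value $\mathit{front}(c)=\mathit{rear}(c)=c$. In both domains, the successors of $\mathit{rear}(c)$ are the values $\mathit{front}(c')$ with $(c,c')\in\mathit{Next}$, and all duration intervals are $]0,\infty[$.

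**Definition of the rules.** A trigger-less rule asks for the front of an anchor. For each tile $c$, there is a trigger rule
$$o[x=\mathit{rear}(c)]\to\bigvee_{(c,c')\in \mathit{Jump}}\exists o'[x=\mathit{front}(c')].\ o\le^{\mathsf s,\mathsf s}_{[1,1]}o'.$$

**From plans to rings.** Take a cyclic plan with period $p$ and $N$ cells per period. Number the cells of its repetition consecutively. Let $c_i$ be the tile of cell $i$, and let $s_i$ and $t_i$ be the start times of its front and rear.

The trigger rules give $\{t_i+1\mid i\in\mathbb Z\}\subseteq\{s_i\mid i\in\mathbb Z\}$. Both sets have exactly $N$ elements in every half-open interval of length $p$, so they are equal. An increasing bijection of $\mathbb Z$ is a translation. Hence there is $M$ such that
$$t_i+1=s_{i+M}\quad\text{for all }i, \tag{2}$$
and $M\geq 1$ because $s_{i+M}>s_i$. Thus $(c_i)$ is an $(N,M)$-ring.

Since $\sum_{i=0}^{N-1}(s_{i+M}-s_i)=Mp$, equation (2) yields
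$$Mp=N+\sum_{i=0}^{N-1}(t_i-s_i).$$
In the exact domain the last sum is 0, so $p=N/M$. In the drifting domain it lies in $]0,p[$, which gives (1).

**From rings to plans.** Give each cell duration $p/N$. In the drifting domain, give its front duration $Mp/N-1$, which lies in $]0,p/N[$ by (1). Then (2) holds, and all the rules are satisfied. ∎

We turn to computations. A *verifier* is a nondeterministic one-tape Turing machine whose input is a non-empty word over $\{0,1\}$. The first and last input positions carry end marks, and the head never moves past them. Each transition is labelled by an output letter or by $\varepsilon$, and the *output* of a run is the concatenation of its labels. A run is accepting if it ends in an accepting state. With a large enough tape alphabet, verifiers can perform any computation in nondeterministic linear space.

We assume that an idle transition labelled $\varepsilon$ is always enabled. Consequently, finitely many accepting runs with the same output can be *padded* so that they have the same sequence of labels.

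In a sequence of bits $(\beta_i)_{i\in\mathbb Z}$, the index $i$ is a *rise* if $\beta_{i-1}\beta_i=01$, and a *fall* if $\beta_{i-1}\beta_i=10$. The sequence is *$M$-matched* if, for all $i$, the index $i$ is a rise iff $i+M$ is a fall. Our tiles will contain two bits each. A ring *carries* $\beta$ if $c_i$ contains $\beta_{i-1}\beta_i$ for all $i$.

**Proposition 7.** *From a verifier $A$ one can construct in polynomial time a domino system $\mathcal D_A$ with the following properties.*

1. *Every $(N,M)$-ring carries an $M$-matched sequence $\beta$. If the ring is indexed so that $c_0$ is an anchor, then $\beta_0\beta_M\cdots\beta_{(N-1)M}$ is a concatenation of words that $A$ accepts with a common output $z$, where $|z|<M$.*
2. *Let $a,b,w\geq1$ with $\gcd(a,b)=1$, and let $N=aw$ and $M=bw$. Let $\beta$ be $N$-periodic and $M$-matched. Suppose that $\beta_0\beta_M\cdots\beta_{(a-1)M}$ is a concatenation of words that have accepting runs with a common label sequence of length $w-1$. Then some $(N,M)$-ring carries $\beta$.*

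*Proof.* The relation $\mathit{Jump}$ will move along the tape, and $\mathit{Next}$ will perform a step of $A$.

A *square* describes one tape position. It gives the symbol and the end marks. If the head is there, it also gives the state and may record an enabled transition. A tile consists of two bits, two Boolean flags *first* and *last*, a label, and a triple $(d^-,d,d^+)$ of squares, subject to two conditions.

- If the tile is first, the symbol of $d$ is the second bit. Moreover, $d$ has the left mark iff $d^-$ has the right mark, iff $d$ holds the head. In that case the state is initial.
- If $d$ holds the head, then either the tile is last and the state is accepting, or the tile is not last and $d$ records a transition with the label of the tile.

The anchors are the first tiles in which $d$ has the left mark.

We put $(c,c')\in\mathit{Jump}$ if:

- $c$ and $c'$ have the same flags and label;
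- the pair $(d,d^+)$ of $c$ equals the pair $(d^-,d)$ of $c'$;
- $c$ has bits $01$ iff $c'$ has bits $10$.

We put $(c,c')\in\mathit{Next}$ if:

- the second bit of $c$ is the first bit of $c'$;
- $c$ is last iff $c'$ is first;
- when $c$ is not last, the middle square of $c'$, apart from its recorded transition, results from executing the transitions recorded in the triple of $c$.

*Property 1.* The statement about $\beta$ is immediate. Call $(c_{t+jM})_{j\in\mathbb Z}$ *line $t$*. Flags and labels are constant on each line. Line 0 is first and has left marks at $j=0$ and $j=N$. So its middle squares for $0\le j<N$ form a concatenation of initial configurations, whose inputs spell $\beta_0\beta_M\cdots\beta_{(N-1)M}$.

Let $w\geq1$ be least such that $c_w$ is first. Then $w\le M$, and line $w-1$ is the only last line among lines $0,\dots,w-1$. Heads do not cross end marks. By induction on $t<w$, line $t$ therefore holds, in the same positions, configurations reached after $t$ steps whose labels are those of $c_0,\dots,c_{t-1}$. On line $w-1$ these configurations are accepting. Their common output has length at most $w-1<M$.

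*Property 2.* Since $\gcd(a,b)=1$, the map $(t,j)\mapsto t+jM$ is a bijection from $\{0,\dots,w-1\}\times\mathbb Z_a$ to $\mathbb Z_N$. Concatenate the configurations that the given runs reach after $t$ steps, recording the transitions taken next. Give the tile with index $t+jM$ the squares $j-1,j,j+1$ of this word, counted modulo $a$.

The tile is first iff $t=0$, and last iff $t=w-1$. Its label is that of the next step, or $\varepsilon$ if the tile is last. Its bits are taken from $\beta$. The first tiles are exactly those whose index is a multiple of $w$, so a tile is last iff the next one is first. The other conditions hold by construction, and $c_0$ is an anchor. ∎

Irrationality is used only through the following fact.

**Claim 8.** *Let $p>0$ be irrational and $w\ge1$. There are coprime $a,b\geq 1$, with $a$ arbitrarily large, such that $N=aw$ and $M=bw$ satisfy (1).*

*Proof.* Condition (1) reads $0<b/a-1/p<1/(aw)$. Every second continued-fraction convergent $b/a$ of $1/p$ satisfies $0<b/a-1/p<1/a^2$. Take one with $a\ge w$. ∎

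*Proof of Theorem 5.* Let $A$ ignore its input and simulate $\mathcal M$. It accepts, with empty output, if $\mathcal M$ halts before the tape is exhausted. Let $P$ be the drifting domain of $\mathcal D_A$. If $P$ has a cyclic plan, then $A$ accepts some word by Propositions 6 and 7(1), so $\mathcal M$ halts.

Conversely, if $\mathcal M$ halts, there is $\ell\geq1$ such that $A$ accepts $0^n$ for all $n\ge\ell$. Choose accepting runs for $\ell\le n<2\ell$, and pad them to a common length $w-1$. Given an irrational $p>0$, take $a\ge\ell$ and $b$ from Claim 8. The word $0^a$ splits into factors with lengths in $[\ell,2\ell[$. Proposition 7(2), applied to the all-zero sequence, gives an $(aw,bw)$-ring. By Proposition 6, $p\in\mathrm{Per}(P)$. ∎

## 4 Decidability for rational periods

We now treat rational periods. Section 5 needs the space bound to be linear in the numerator, however many quantifiers the rules have.

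**Theorem 9.** *Given a domain $P$ and integers $a,b\geq1$, one can decide whether $a/b\in\mathrm{Per}(P)$ in nondeterministic space $(a+\log b)\cdot|P|^{O(1)}$. For each fixed rational period, the problem is PSPACE-complete, and hardness holds for basic domains. The same is true under the standard semantics.*

*Proof.* Multiply all constants by $b$, so that the period becomes the integer $a$. Let $K$ be the largest resulting constant. We express the future semantics by explicit atoms. We replace the duration constraints by rules $o[x=v]\to o\le^{\mathsf s,\mathsf e}_{D_x(v)}o$. Finally, we add to each statement the atom $o\le^{\mathsf s,\mathsf e}_{[0,\infty[}o$ for each of its names. Here and below, the names of a statement include the trigger of its rule, if any.

**Choice of witnesses.** Fix a cyclic multi-timeline of period $a$. In its repetition, identify tokens that have the same variable, value, start time and end time. Let $\mathcal E$ be a statement with $n$ names, and let $d=2n$. A *solution* of $\mathcal E$ is the vector in $\mathbb R^d$ of the start and end times of tokens that satisfy $\mathcal E$. Vectors are ordered componentwise. Put $B=2a+d(K+a)$.

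**Claim 10.** *If the multi-timeline is a cyclic plan, one can choose finite sets $W(\mathcal E)$ of solutions such that:*

1. *for each trigger rule, each of its trigger tokens starting in $[0,a[$ is the trigger of a member of $W(\mathcal E)$, for some statement $\mathcal E$ of that rule;*
2. *each trigger-less rule has a statement $\mathcal E$ with $W(\mathcal E)\neq\emptyset$;*
3. *each $W(\mathcal E)$ is a chain in $[-B,B]^d$, and its members differ by at most $a$ in each coordinate.*

*Proof of the claim.* Solutions are closed under adding $\pm a$ to all coordinates. They are also closed under componentwise minimum and maximum. Indeed, these operations preserve the constraints $t-t'\le c$ and $t-t'<c$, and the pairs $(\mathsf s,\mathsf e)$ of the tokens of one variable form a chain.

Let $\mathcal E$ belong to a trigger rule. Let $\tau_1<\dots<\tau_h$ be the trigger tokens starting in $[0,a[$ for which $\mathcal E$ has a solution. If there are none, put $W(\mathcal E)=\emptyset$. Otherwise take a solution $\sigma$ for $\tau_1$.

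Suppose that the sorted coordinates of $\sigma$ have a gap longer than $K+a$. No token spans this gap, because tokens last at most $a$. Take the side of the gap that does not contain the trigger, and move its coordinates by $a$ towards the other side. The gap still exceeds $K$, so we again have a solution for $\tau_1$. After finitely many such moves, all coordinates of $\sigma$ have absolute value at most $B-a$.

If $\sigma'$ is a solution for $\tau_i$, then so is $\min(\max(\sigma',\sigma),\sigma+a)$, since $\tau_1\le\tau_i\le\tau_1+a$. Thus the solutions for $\tau_i$ between $\sigma$ and $\sigma+a$ form a non-empty finite set closed under minimum. Let $\sigma_i$ be its least element. For $i<j$, the vector $\min(\sigma_i,\sigma_j)$ belongs to this set, so $\sigma_i\le\sigma_j$. We take $W(\mathcal E)=\{\sigma_1,\dots,\sigma_h\}$.

For a trigger-less statement that has a solution, translate one solution so that a coordinate lies in $[0,a[$, and shorten its gaps in the same way. ∎

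**Encoding of multi-timelines.** Token endpoints have finitely many fractional parts, including 0. An increasing bijection of $\mathbb R$ that fixes 0 and commutes with $t\mapsto t+1$ preserves all atoms and the period. We may therefore assume that, for some $m$, all endpoints are *grid points* $r+j/m$ with $r\in\mathbb Z$ and $0\le j<m$.

We label each grid point by a letter $\lambda_j(r)$, which is $a$-periodic in $r$, and call $\lambda_j$ *column $j$*. For each variable $x$, the letter contains one of two things.

- If the point is interior to a token, it contains the value of that token, which counts as both *incoming* and *outgoing*.
- Otherwise it contains an *$x$-event* $(v,Z,v')$. The incoming value $v$ and the outgoing value $v'$ belong to the tokens of positive duration that end and start at the point. The set $Z$ consists of the values of the tokens of duration zero at the point.

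Such a labelling describes a cyclic multi-timeline iff it is *consistent*, in the following sense:

- every variable has an event at time 0;
- the outgoing values at each grid point are the incoming values at the next one;
- for each $x$-event $(v,Z,v')$, some $T_x$-path of positive length from $v$ to $v'$ has $Z$ as its set of inner vertices.

**Checking solutions column by column.** For a grid point $t=r+i/m$ and $0\le j\le m$, put
$$\kappa_j(t)=\begin{cases}2r&\text{if } i<j,\\ 2r+1&\text{if } i\ge j.\end{cases}$$
The map $\kappa_j$ is non-decreasing, and $\kappa_j(t+a)=\kappa_j(t)+2a$. We apply it to vectors componentwise.

A pair $(\xi,\xi')$ of vectors in $\mathbb Z^d$ is a *step* if, in each coordinate, it has one of the forms $(2r,2r)$, $(2r+1,2r)$, $(2r+1,2r+1)$. The *proxy* of that coordinate is $r-\frac14$, $r$, $r+\frac14$, respectively. The step is *legal* for $\mathcal E$ and a column $\lambda$ if the following hold.

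- Every atom in which at least one coordinate has an integer proxy is true of the proxies.
- For every name $o[x=v]$ with proxies $s,e$, and every integer $r$:
  - if $s=r=e$, then $\lambda(r)$ has an $x$-event with $v\in Z$;
  - if $s=r<e$, then $\lambda(r)$ has an $x$-event with outgoing value $v$;
  - if $s<r<e$, then $\lambda(r)$ has no $x$-event;
  - if $s<r=e$, then $\lambda(r)$ has an $x$-event.

**Claim 11.** *In a consistent labelling, a vector $\sigma$ of grid points is a solution of $\mathcal E$ iff the step $(\kappa_j(\sigma),\kappa_{j+1}(\sigma))$ is legal for $\lambda_j$ for all $j<m$.*

*Proof of the claim.* In step $j$, a proxy compares with each integer $r$ exactly as the true coordinate compares with $r+j/m$. Constants are integers, so the first condition evaluates an atom correctly whenever one of its coordinates lies in column $j$. Every atom is evaluated in some column, including the atoms $\mathsf s(o)\le\mathsf e(o)$. Taken over all columns, the second condition says precisely that the two coordinates of $o[x=v]$ delimit a token of $x$ with value $v$. ∎

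**The algorithm.** We guess the columns $\lambda_0,\dots,\lambda_{m-1}$ one after the other, and we guess when to stop. Alongside them we guess, for each $\mathcal E$, sets $H_0(\mathcal E),\dots,H_m(\mathcal E)$. Each set must be a chain of integer vectors in $[-2B,2B+1]^d$ whose members differ by at most $2a$ in each coordinate. We check the following.

1. The labelling is consistent. This involves consecutive columns, and a final comparison of $\lambda_{m-1}(r)$ with $\lambda_0(r+1)$.
2. All coordinates in $H_0(\mathcal E)$ are odd, and all those in $H_m(\mathcal E)$ are even.
3. Each member of $H_j(\mathcal E)$ begins, and each member of $H_{j+1}(\mathcal E)$ ends, a step in $H_j(\mathcal E)\times H_{j+1}(\mathcal E)$ that is legal for $\lambda_j$.
4. If $\lambda_j(r)$, with $0\le r<a$, starts a trigger token of some rule, then some statement of that rule has such a step in which the trigger has start proxy $r$. Its end proxy must equal $r$ if the token has duration zero, and exceed $r$ otherwise.
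5. Each trigger-less rule has a statement with $H_0(\mathcal E)\ne\emptyset$.

If a cyclic plan exists, the sets $H_j(\mathcal E)=\kappa_j(W(\mathcal E))$ pass these checks by Claims 10 and 11.

Conversely, suppose that the checks succeed. By check 3, each step used in check 4, and each vector used in check 5, extends to a sequence $\xi_0,\dots,\xi_m$ of vectors joined by legal steps. By check 2, each coordinate drops from odd to even exactly once. Hence $\xi_j=\kappa_j(\sigma)$ for a vector $\sigma$ of grid points, and $\sigma$ is a solution by Claim 11. So the trigger-less rules hold, and so do the trigger rules for triggers starting in $[0,a[$. The other triggers follow by periodicity.

The algorithm stores the first column, two consecutive columns, two chains per statement, and counters of $O(\log B)$ bits. It does not store $j$ or $m$. A chain is stored as its least element in binary, followed by at most $2ad$ unit increments, with a mark at each member. The total space is $(a+\log b)\cdot|P|^{O(1)}$. For a fixed period, Savitch's theorem gives membership in PSPACE.

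**Hardness.** We reduce from intersection non-emptiness of deterministic finite automata [12]. Each automaton gets a variable with duration intervals $]0,\infty[$. Its values are the pairs $(q,f)$ of a state and an input letter, together with $(q,\#)$ for each accepting $q$. Its transition function follows the automaton, and returns to the initial state after $\#$.

Trigger rules require each token to start together with a token bearing the same letter on every other variable. A trigger-less rule asks for a $\#$. In a cyclic plan, all the automata accept the word between two consecutive occurrences of $\#$. Conversely, a word accepted by all of them yields cyclic plans of every period. ∎

## 5 Characterization of the sets of periods

For $X\subseteq\,]1,\infty[$, define
$$\mathrm{un}(X)=\{1^b0^{a-b}\mid a/b\in X,\ a>b\geq1,\ \gcd(a,b)=1\},$$
$$\mathrm{Mult}(X)=\{kp\mid p\in X,\ k\in\mathbb N,\ k\ge1\}.$$

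**Theorem 12.** *For $X\subseteq\,]1,\infty[$, the following are equivalent.*

1. *$X=\mathrm{Per}(P)\,\cap\,]1,\infty[$ for some domain $P$.*
2. *$X=\mathrm{Per}(P)$ for some basic domain $P$ with two state variables.*
3. *$X=\mathrm{Mult}(X)$, the language $\mathrm{un}(X)$ is context-sensitive, and $X\setminus\mathbb Q\subseteq U\subseteq X$ for some effectively open set $U$.*

*The same holds under the standard semantics.*

For example, $\mathbb Q\,\cap\,]1,\infty[$ and $]\sqrt2,\infty[$ are sets of periods, whereas $[\sqrt2,\infty[$ is not. The theorem rests on Theorem 9 and the next two propositions.

**Proposition 13.** *Under either semantics, $\mathrm{Per}(P)$ is the union of a computable sequence of intervals with rational or infinite endpoints. The intervals may be empty or singular.*

*Proof.* Fix a cyclic sequence of values for each variable. For each trigger-less rule, and for each trigger rule and each of its trigger tokens in copy 0, fix a statement and its witnesses. A witness is specified by its position and the number of its copy. All these finite choices can be enumerated.

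For one choice, being a cyclic plan amounts to a finite system of strict and non-strict linear inequalities, with integer coefficients, in $p$ and the durations. Fourier–Motzkin elimination computes its projection on $p$, which is an interval of the required kind. ∎

**Proposition 14.**

1. *If $Y\subseteq\mathbb Q\,\cap\,]1,\infty[$ and $\mathrm{un}(Y)$ is context-sensitive, then $\mathrm{Per}(P)=\mathrm{Mult}(Y)$ for some basic domain $P$ with two variables.*
2. *If $U\subseteq\,]1,\infty[$ is effectively open, then $U\setminus\mathbb Q\subseteq\mathrm{Per}(P)\subseteq\mathrm{Mult}(U)$ for some basic domain $P$ with two variables.*

*Proof.* We make the plan measure its own period and submit the measurement to a verifier. No rule can force a marker to occur only once per period, since two copies of a cyclic plan form another one. We therefore measure the average distance between markers.

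The *ratio* of a word over $\{0,1\}$ is its length divided by its number of ones. Let $A$ be a verifier that accepts only words containing both letters.

**Trigger rules for measuring the period.** We extend the exact or the drifting domain of $\mathcal D_A$ by a variable $y$. It has a single value $\bullet$, which is its own successor and has duration interval $]1,\infty[$. For each tile $c$ with bits $01$, we add the rule
$$o[x=\mathit{rear}(c)]\to\exists o'[y=\bullet].\ o\le^{\mathsf s,\mathsf s}_{[0,0]}o'.$$

**Claim 15.** *Let a cyclic plan of the extended domain yield an $(N,M)$-ring as in Proposition 6. Then there are an integer $k\geq1$ and words $u_1,\dots,u_h$, accepted with a common output $z$ with $|z|<M$, such that $N/(kM)$ lies between the least and the greatest of their ratios.*

*Proof of the claim.* By Proposition 7(1), we can write $u=\beta_0\beta_M\cdots\beta_{(N-1)M}$ as $u_1\cdots u_h$, with factors accepted with such an output. In particular $\beta$ is not constant, so it has $k\ge1$ rises per period.

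If $i<i'$ are rises, then $t_i$ and $t_{i'}$ are start times of distinct tokens of $y$. By (2),
$$s_{i'+1}>t_{i'}>t_i+1=s_{i+M},$$
so $i'\ge i+M$.

Now let $j$ be the first fall after a rise $i$. Since $\beta$ is $M$-matched, $j\le i+M$, and $j-M$ is a rise in $]i-M,i]$. Hence $j=i+M$. So every maximal block of ones has length $M$, and contains exactly one multiple of $M$.

Modulo $NM$ there are $kM$ such blocks. Therefore $u$ has $kM$ ones, and its ratio is $N/(kM)$. This ratio is a weighted average of the ratios of the factors. ∎

For the converse direction, let $a>b\geq1$ be coprime, $N=aw$ and $M=bw$. The *canonical sequence* is defined by $\beta_i=1$ iff $(i\bmod N)<M$. It is $M$-matched, and
$$\beta_{jM}=\lfloor jb/a\rfloor-\lfloor(j-1)b/a\rfloor .$$
Thus the word $u_{a,b}=\beta_0\beta_M\cdots\beta_{(a-1)M}$ does not depend on $w$ and has $b$ ones. In each of its factors of length $n$, the number of ones differs from $nb/a$ by less than 1.

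If a ring carries the canonical sequence, then each plan that Proposition 6 builds from it extends to $y$. Indeed, $p\geq N/M>1$, and there is one rise per period. We place time 0 at the start of the rear of that cell, and give $y$ a single token of duration $p$.

**Rational periods.** On an input of length $a$ with $b$ ones, let $A$ check that $1^b0^{a-b}\in\mathrm{un}(Y)$ and output this word. Let $P$ be the extended exact domain.

Words accepted with the same output have the same ratio, and this ratio belongs to $Y$. By Claim 15, every period $p=N/M$ of $P$ satisfies $p/k\in Y$ for some $k\geq 1$.

Conversely, let $a/b\in Y$ be in lowest terms. Then $A$ accepts $u_{a,b}$, say in $w-1$ steps. Proposition 7(2) gives an $(aw,bw)$-ring carrying the canonical sequence, so $a/b\in\mathrm{Per}(P)$. Concatenating copies of the plan gives all the multiples of $a/b$.

**Irrational periods.** Write $U=\bigcup_nJ_n$ for a computable sequence of open intervals with rational endpoints. A *certificate* is a word encoding a tuple $(\alpha,\alpha',n,m)$, where $\alpha<\alpha'$ are positive rationals, $m\geq2$ is written in unary, and
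$$\Big[\alpha,\ \frac{m}{m-1}\,\alpha'\Big]\subseteq J_n .$$
The set of certificates is decidable.

The verifier $A$ guesses a word $z$, checks that it is a certificate, checks that the ratio of the input lies in $[\alpha,\alpha']$, and outputs $z$. It rejects if it runs out of tape. Since $\alpha>1$, accepted words contain both letters. For a fixed certificate $z$, the checks need only logarithmic work space. So every sufficiently long word with ratio in $[\alpha,\alpha']$ is accepted with output $z$. Let $P$ be the extended drifting domain.

Let $p\in\mathrm{Per}(P)$. Claim 15 gives $k$ and a certificate with $m<M$ and $N/(kM)\in[\alpha,\alpha']$. By (1),
$$\alpha\le\frac{N}{kM}<\frac pk<\frac{N}{kM}\cdot\frac{M}{M-1}\le\frac{m}{m-1}\,\alpha' .$$
Hence $p/k\in U$.

Conversely, let $p\in U$ be irrational. Choose a certificate $z$ with $\alpha<p<\alpha'$. Choose $\ell$ so large that $A$ accepts, with output $z$, every word of length at least $\ell$ whose proportion of ones is within $2/\ell$ of $1/p$. Finitely many of these words are shorter than $2\ell$. Fix an accepting run with output $z$ for each of them, and pad these runs to a common label sequence, of length $w-1$.

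Now take $a,b$ from Claim 8, with $a$ large enough that $a\ge\ell$ and $b<a$. Then $|b/a-1/p|<1/\ell$. Split $u_{a,b}$ into factors with lengths in $[\ell,2\ell[$. In each factor, the proportion of ones is within $1/\ell$ of $b/a$, and hence within $2/\ell$ of $1/p$. So each factor is one of the words for which we fixed a run. Proposition 7(2) gives an $(aw,bw)$-ring carrying the canonical sequence. Since (1) holds, $p\in\mathrm{Per}(P)$. ∎

*Proof of Theorem 12.* Clearly statement 2 implies statement 1.

Assume statement 1. Concatenating copies of a cyclic plan shows that $X=\mathrm{Mult}(X)$. For fixed $P$ and $b<a$, the algorithm of Theorem 9 runs in space $O(a)$, so $\mathrm{un}(X)$ is context-sensitive. For $U$, take the union of the interiors of the intervals of Proposition 13, intersected with $]1,\infty[$. An irrational is never an endpoint of these intervals, so $X\setminus\mathbb Q\subseteq U\subseteq X$. This proves statement 3.

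Assume statement 3, and apply Proposition 14 to $Y=X\cap\mathbb Q$ and to $U$. We combine the two domains as follows. The values of $x$ form the disjoint union of the two sets of values, with no transitions between the parts. The variable $y$ is shared. All trigger rules are kept, and the two trigger-less rules are replaced by their disjunction.

The resulting domain is basic. A timeline for $x$ stays within one part, so the set of periods is the union of the two sets of periods. This union contains $Y\cup(U\setminus\mathbb Q)=X$ and is contained in $\mathrm{Mult}(X)=X$. This proves statement 2. ∎

We close with two further consequences.

**Corollary 16.** *A real $\gamma\ge1$ equals $\inf\mathrm{Per}(P)$ for some domain $P$ iff it is right-computable. The domain can be chosen basic, with two state variables.*

*Proof.* The infimum of $\mathrm{Per}(P)$ is the infimum of the left endpoints of the non-empty intervals of Proposition 13, so it is right-computable. Conversely, if $\gamma$ is right-computable, then $U=\,]\gamma,\infty[$ is effectively open and $\mathrm{Mult}(U)=U$. Apply Proposition 14(2). ∎

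For instance, if $\mathit{Halt}\subseteq\mathbb N$ is the halting set, then the uncomputable number $2-\sum_{n\in \mathit{Halt}}2^{-n-1}$ is the infimum of the periods of one fixed domain.

**Corollary 17.** *Given a domain $P$ and a rational $p$ in binary, deciding whether $p\in\mathrm{Per}(P)$ is EXPSPACE-complete. Hardness holds for basic domains with two state variables and integer periods.*

*Proof.* Membership follows from Theorem 9 and Savitch's theorem.

Let $L$ be decidable in space $2^{q(n)}$, where $q$ is a polynomial with $q(n)>n$. Given a word $f$, put $a=2^{q(|f|)}$. Let $Y=\{a\}$ if $f\in L$, and $Y=\emptyset$ otherwise. The verifier required by Proposition 14(1) writes $f$ on a spare track and then runs a fixed linear-space procedure. This procedure checks that the input has length $a$ and contains a single 1, checks that $f\in L$, and outputs $10^{a-1}$.

This verifier, and hence the domain $P$, can be built from $f$ in polynomial time. We have $a\in\mathrm{Per}(P)$ iff $f\in L$. ∎
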